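# A Sharp Threshold of n−1 Added Donors for Stable Kidney Exchange among n ≥ 3 Countries When Cycle and Chain Lengths Are Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cycle length is unbounded, the cooperative game of an international kidney exchange programme has a nonempty core. Transplants are not transferable, however, and every actual exchange may still be blocked by a coalition whose members all gain by leaving. We determine how many non-directed donors the programme must add to prevent this in one round. We assume that chains may have any length, that the added donors are compatible with the patients chosen for them, and that a leaving coalition cannot use them.

For $n$ countries, $n-1$ donors suffice in every compatibility graph, whatever its size. For every $n\ge3$ this is best possible: with $n-2$ donors, each member of a leaving coalition may gain a number of transplants linear in the pool size. We also show that $n-1$ donors give every country at least its expectation under any lottery over exchanges, and that $n$ donors give every country its expectation up to rounding. These bounds are tight as well. For fixed $n$, the solutions can be found in deterministic polynomial time. Our main tool is a necklace-splitting theorem for circulations, which preserves all marginals and allows arbitrary continuous side constraints.

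## 1 Introduction

We study which guarantees of a partitioned permutation game can be delivered by actual transplants, and how many additional donors this takes. We first describe the application.

**Kidney Exchange.** A pool of patient-donor pairs is modelled by a loopless directed graph $G=(V,A)$, the *compatibility graph*. An arc $(u,v)$ means that the donor of $u$ can give a kidney to the patient of $v$. A *cycle packing* is a set of vertex-disjoint directed cycles, and every patient it covers receives a kidney. We do not bound the cycle length. An *optimal solution*, which is a cycle packing covering the most vertices, can then be found in polynomial time [1].

A *non-directed donor* enters the pool without a patient. Such a donor can start a *chain*, which is a directed path of $G$, possibly with only one vertex. The first patient of the chain receives the additional kidney, and every later patient receives a kidney from the preceding pair.

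**International Kidney Exchange.** In an international programme, $V$ is partitioned into sets $V_1,\dots,V_n$, one for each country in $N=\{1,\dots,n\}$. The programme should be *stable*, so that no group of countries wants to leave. It should also be *balanced*, so that each country receives an agreed share. The credit system of Klimentova et al. [16] pursues balance by prescribing an *initial allocation* in each round and carrying deviations forward as credits.

**Cooperative Game Theory.** For a coalition $S\subseteq N$, let $V_S=\bigcup_{p\in S}V_p$. The *partitioned permutation game* of Benedek et al. [5] gives $S$ the size of an optimal solution of $G[V_S]$. Its core is always nonempty, but a core allocation may give a country more transplants than it has patients [5, Example 3]. We therefore work with the transplants themselves.

**The Model.** A *$k$-chain packing* $\mathcal C$ is a set of vertex-disjoint cycles and chains, of any lengths, with at most $k$ chains. It needs at most $k$ added donors. As in [10], we count the compatible donors that are used, and we do not model the search for them. Let $s_p(\mathcal C)$ be the number of vertices of $V_p$ that $\mathcal C$ covers.

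For nonempty $S\subseteq N$, let $P(S)\subseteq\mathbb R^S$ be the convex hull of the vectors $(s_p(\mathcal C))_{p\in S}$, taken over the cycle packings of $G[V_S]$. These are the expectations that $S$ can achieve on its own by a lottery. A packing $\mathcal C$ is *stable* if there are no $S$ and $u\in P(S)$ with $u_p>s_p(\mathcal C)$ for all $p\in S$. Our upper bound thus excludes deviations by lotteries, whereas our lower bound will use only deterministic deviations.

*Example 1.* Let $G$ consist of $n\ge2$ cycles that share a vertex $h\in V_1$ and are otherwise disjoint. Cycle $p$ has $nL$ further vertices, all in $V_p$, where $L\geq 2$. Each cycle is an optimal solution, and the uniform lottery gives every country at least $L$ transplants in expectation.

A cycle through $h$ meets one component of $G-h$, a chain through $h$ meets at most two, and any other chain meets one. Hence every $(n-2)$-chain packing misses a component and gives some country at most one transplant. ∎

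### Related Work

If only 2-cycles are allowed, an optimal solution closest to a given target can be found in polynomial time [6]. For unbounded cycles, Benedek et al. [5] proved that this problem is NP-hard. They gave a randomized algorithm for fixed $n$, and asked what changes when non-directed donors are allowed.

Csáji, Király and Mészáros-Karkus [9] studied stability without transfers for 2-cycles. Csáji and Nguyen [10] proposed restoring stability with added donors; a stable $k$-chain packing lies in their *$k$-supplemented core*. They showed that $O(\log|V|)$ donors suffice in a random model with bounded cycles. They also showed that $\Omega(|V|)$ donors may be needed in the worst case. For unbounded cycles, this follows by taking disjoint copies of an instance with five organizations. Their approach, like that of [12], is to round a fractional solution obtained from Scarf's work [17]. We follow this plan with a new rounding step.

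Rounding under side constraints has been studied for matchings. Berger et al. [7] handle one budget. Grandoni et al. [13] use a theorem of Stromquist and Woodall [18] to obtain a loss quadratic in the number of budgets, and Hogan, Scott and Tsarev [14] obtain a quadratic error by necklace splitting. A linear loss for bipartite matchings has since been reported; see the references of [19]. Such bounds yield donor bounds of the same order, if the uncovered patients of each country are treated as a budget. Our aims are the exact threshold for stability and a rounding theorem that is not confined to budgets or to linear constraints.

### Our Results

Our main result shows that the worst-case cost of stability is determined by the number of countries alone.

**Theorem 1.**

(a) *Every compatibility graph with $n$ countries has a stable $(n-1)$-chain packing.*

(b) *For every $n\ge3$ there are $\varepsilon_n>0$ and arbitrarily large compatibility graphs with $n$ countries that have the following property. For every $(n-2)$-chain packing, some coalition has a cycle packing of its own that gives each member at least $\varepsilon_n|V|$ more transplants.*

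For $n\le2$, no donors are needed against deterministic deviations: take a largest cycle packing that gives each country at least its stand-alone value. Part (a) extends to weighted transplants (Proposition 1).

We next turn to balance.

**Theorem 2.** *Let $u\in P(N)$. There is a real number $t\ge0$ such that every vector $s$ with $s_p\in\{\lfloor u_p+t\rfloor,\lceil u_p+t\rceil\}$ for all $p$ equals $s(\mathcal C)$ for some $(n-1)$-chain packing $\mathcal C$. With $n$ chains we can take $t=0$. Neither number of chains can be lowered in general.*

**Corollary 1.** *Suppose that the initial allocation of each round lies in that round's set $P(N)$. With $n$ added donors per round, the cumulative number of transplants of every country can be kept within $1/2$ of the sum of its initial allocations. With $n-1$ donors per round, the same holds after adding a common nonnegative surplus to these sums.*

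The hypothesis is a restriction, since the nucleolus, for instance, need not lie in $P(N)$.

The donors can also remove almost all the risk that a lottery imposes on the countries, even for non-additive utilities, without changing any patient's chances.

**Theorem 3.** *Let $g_1,\dots,g_n$ be real functions of the set of covered patients, each changing by at most $1$ when one patient is added. Every lottery over cycle packings can be replaced by a lottery over $n$-chain packings that covers each patient with the same probability, and in which each $g_p$ is always within $4n$ of a constant. If $g_p=s_p$ for all $p$, each country can always be given its expectation rounded up or down.*

**Theorem 4.** *Let $u\in P(N)$ be rational, and let $s_p\in\{\lfloor u_p\rfloor,\lceil u_p\rceil\}$ be given for all $p$.*

(a) *For fixed $n$, we can find each of the following in deterministic polynomial time: a stable $(n-1)$-chain packing, an $(n-1)$-chain packing with $s(\mathcal C)\ge u$, and an $n$-chain packing with $s(\mathcal C)=s$.*

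(b) *If $n$ is part of the input, we can find an $O(n\log|V|)$-chain packing with $s(\mathcal C)=s$ in deterministic polynomial time.*

The existence results rest on one theorem about circulations. Let $D=(U,B)$ be a loopless directed graph. For $z\in[0,1]^B$, let $\beta_v(z)$ be the outflow minus the inflow at $v$, and let
$$f(z)=\tfrac12\sum_{v\in U}|\beta_v(z)|.$$
A vector $y\in\{0,1\}^B$ decomposes into arc-disjoint directed cycles and $f(y)$ directed paths. A *rounding* of $z$ is a 0/1 vector that agrees with $z$ wherever $z$ is integral. Let $f^*(z)$ be the maximum of $f$ over the roundings of $z$.

**Theorem 5.** *Let $x\in[0,1]^B$ be a circulation, let $m\ge0$, and let $\varphi:[0,1]^B\to\mathbb R^m$ be continuous. Then $x$ is a convex combination of vectors $z\in[0,1]^B$ that satisfy $f^*(z)\le m$ and all have the same value $\varphi(z)$. If $\varphi$ is linear, this value is $\varphi(x)$.*

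We prove Theorem 5 in Section 2, Theorems 1–3 in Section 3, and Theorem 4 in Section 4.

## 2 The Proof of Our Rounding Theorem

We split $qx$ into $q$ parts with equal $\varphi$-values, for a large prime $q$. As in Alon's necklace theorem [3], this needs a highly acyclic space of splittings with few cuts. The difficulty is that the parts must respect capacities and conservation in a graph that branches. We show that this costs only $|B|$ degrees of acyclicity, however large $q$ is.

We first fix the integral coordinates of $x$ and remove their arcs from $B$. We may assume that some arcs remain. Then $x\in(0,1)^B$, and each $\beta_v$ is affine with an integer constant term. We still have $\beta_v(x)=0$ and $\sum_v\beta_v\equiv0$.

Fix a prime $q>|B|+1$ such that no $qx_e$ is an integer. This excludes only finitely many primes. All chain complexes are over $\mathbb F_q$, and $C(\cdot)$ denotes cellular chains.

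**Margins.** Our complexes have a basis whose elements carry *costs*, and taking boundaries never increases the cost. Let $C^{[k]}$ be the subquotient of $C$ spanned by the basis elements of cost exactly $k$. It will always be finite-dimensional. We say that $C$ has *margin* $\mu$ if
$$H_d(C^{[k]})=0\quad\text{whenever } d<k+\mu .$$
Costs add in tensor products, so margins add by the Künneth formula. We may also filter the basis by any function that taking boundaries does not increase. If every layer of the filtration has margin $\mu$, then so does $C$, by the long exact sequence.

**Words and States.** Let $\mathcal W$ have as its basis the nonempty alternating words $0,1,01,10,010,\dots$. The word $a_0\cdots a_j$ has degree $j$, and for $j\geq1$ we set
$$\partial(a_0\cdots a_j)=a_1\cdots a_j+(-1)^j a_0\cdots a_{j-1}.$$
The two words of degree $j\ge1$ have nonzero boundaries that differ by the factor $(-1)^j$. It follows that $\partial^2=0$ and that $\mathcal W$ has the homology of a point. A word may be pictured as an arc cut into pieces that are alternately used and unused.

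A *state* $\omega$ assigns a word $\omega_e$ to each arc $e$. The states form the basis of $M=\mathcal W^{\otimes B}$. We define $\beta_v(\omega)$ by reading the first letter of each word at the tail of its arc and the last letter at its head. The cost of $\omega$ is
$$\kappa(\omega)=\tfrac12\Big(\deg\omega+\sum_v|\beta_v(\omega)|\Big).$$
Deleting an end letter changes $\kappa$ by $0$ or $-1$. Hence $\kappa(\omega)$ is an integer, and
$$\kappa(\omega)\ge f(y)\quad\text{whenever each } y_e \text{ is a letter of } \omega_e. \tag{1}$$

For $b\in\{0,1\}^B$, let
$$T_b=\{\tau\in[-1,1]^U:\ \tau_v\beta_v(b)=|\beta_v(b)|\text{ for all }v\}.$$
For $y\in\{0,1\}^B$, let $M(b,y)$ be the subquotient of $M$ spanned by the states in which $\omega_e$ is the one-letter word $b_e$ exactly when $y_e=b_e$.

**Lemma 1.** *For every $\tau\in T_b$, the complex $M(b,y)$ has margin $-\frac12\sum_v\tau_v\beta_v(y)$.*

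*Proof.* For each arc with $y_e\ne b_e$, let $h_e\ge1$ be the number of letters $y_e$ in $\omega_e$. Filter by $\sum h_e$. Each layer is a direct sum over the choices of the numbers $h_e$, and we fix one such choice.

Call an end of such an arc *marked* if the letter at that end is $b_e$. The word $\omega_e$ is determined by $h_e$ and its marks, and its degree is $2(h_e-1)$ plus the number of marks. Within the layer, the boundary removes one mark.

Let $R_v$ be the set of ends at $v$ that can be marked. Split it into $R_v^+$ and $R_v^-$, according to whether a mark raises or lowers $\beta_v$. Writing $c=\beta_v(y)$, we have
$$\beta_v(b)=c+|R_v^+|-|R_v^-|.$$
Let $M_v$ have as its basis the sets $J=J^+\cup J^-$ with $J^\pm\subseteq R_v^\pm$. Give $J$ the degree $|J|$, the simplicial boundary, and the cost
$$\tfrac12\big(|J|+\big|c+|J^+|-|J^-|\big|\big)=\max\{|J^+|+c,\ |J^-|\}-c/2 .$$
Up to signs of basis elements, our summand is $\bigotimes_vM_v$ with degrees raised by $2\sum(h_e-1)$ and costs raised by $\sum(h_e-1)$. This shift can only improve the margin. So it suffices to show that $M_v$ has margin $-\tau_vc/2$.

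If $R_v=\emptyset$, then $c=\beta_v(b)$. The only generator has degree $0$ and cost $|c|/2=\tau_vc/2$, as required.

Now let $R_v\neq\emptyset$. For an integer $t$, the elements of cost at most $t-c/2$ span the subcomplex $\Sigma_t$ given by $|J^+|\le t-c$ and $|J^-|\le t$. We claim that
$$H_d(\Sigma_t)\ne0\quad\Longrightarrow\quad d\ge t-c/2-\tau_vc/2. \tag{2}$$
Suppose $H_d(\Sigma_t)\neq 0$. Then $t\ge\max\{c,0\}$. The subsets of size at most $j$ of a nonempty $r$-set span a complex with no homology if $j\ge r$, and with homology only in degree $j$ otherwise. This leaves three cases.

- If $R_v^+$ and $R_v^-$ are both nonempty, then $d=2t-c\ge t-c/2+|c|/2$.
- If $R_v^-=\emptyset$, then $d=t-c<|R_v^+|$. So $\beta_v(b)>t\ge0$ and $\tau_v=1$.
- If $R_v^+=\emptyset$, then $d=t<|R_v^-|$. So $\beta_v(b)<c-t\le0$ and $\tau_v=-1$.

In each case (2) holds. Finally, if $H_d(\Sigma_t/\Sigma_{t-1})\neq0$, then $H_d(\Sigma_t)\ne0$ or $H_{d-1}(\Sigma_{t-1})\ne0$. Either way, (2) gives the required bound on $d$. ∎

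**Arrays.** An *array* is a $q$-tuple $\omega=(\omega^1,\dots,\omega^q)$ of states, that is, a basis element of $M^{\otimes q}$. At an arc $e$, we say that

- the letter $0$ is *open* if more than $qx_e$ of the words $\omega_e^i$ differ from the word $0$;
- the letter $1$ is *open* if fewer than $qx_e$ of the words $\omega_e^i$ equal the word $1$.

At least one letter is open at each arc. An array is *crossing* if both letters are open at every arc. Taking boundaries never opens a letter, so the non-crossing arrays span a subcomplex. Let $Z$ be the quotient by this subcomplex.

The filtration in the next proof was suggested by decompositions of a polytope into cones at the critical points of a function; see [2].

**Lemma 2.** *The complex $Z$ has margin $0$.*

*Proof.* We first replace $Z$ by a larger complex. Let $\omega$ be an array and $F$ a face of $[0,1]^B$. Call $(\omega,F)$ *admissible* if, for each coordinate $e$ that is fixed on $F$, its value is open at $e$. The other pairs span a subcomplex of $M^{\otimes q}\otimes C([0,1]^B)$. Let $\widehat Z$ be the quotient, where $(\omega,F)$ has the cost of $\omega$.

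Send $(\omega,F)$ to $\omega$ if $\omega$ is crossing and $F$ is a vertex, and to zero otherwise. This is a chain map $\widehat Z\to Z$. For a fixed $\omega$, the admissible faces form a tensor product with one factor for each arc. The factor is $C([0,1])$ if both letters are open. Otherwise it is the chain complex of an interval relative to one endpoint, which has no homology. Filtering by $\deg\omega$, we see that $\widehat Z^{[k]}\to Z^{[k]}$ is an isomorphism on homology for every $k$. So it suffices to prove that $\widehat Z$ has margin $0$.

Choose $\lambda\in\mathbb R^B$ with $\|\lambda\|_1<1/q$ such that $f_\lambda(z)=f(z)+\langle\lambda,z\rangle$ takes distinct values on $\{0,1\}^B$. The hyperplanes $\beta_v=0$ cut each face $F$ into polytopes on which $f_\lambda$ is affine. These polytopes are integral, because the incidence matrix of $D$ is totally unimodular. Hence $f_\lambda$ attains its minimum over $F$ at a unique vertex $b(F)$.

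Filter $\widehat Z$ by $-f_\lambda(b(F))$. Within the layer where $b(F)=b$, filter by the number of pairs $(i,e)$ for which $\omega_e^i$ is not the word $b_e$. The resulting layers are direct sums of complexes
$$M(b,y^1)\otimes\dots\otimes M(b,y^q)\otimes\Lambda. \tag{3}$$
To describe $\Lambda$, put $\xi=\sum_i y^i-qx$ and $\epsilon_e=1-2b_e$. The letter $b_e$ is open at $e$ exactly when $\epsilon_e\xi_e>0$. Let $E=\{e:\epsilon_e\xi_e<0\}$. Then $\Lambda$ is spanned by the faces $F$ with $b(F)=b$ on which all coordinates in $E$ are free. Its boundary fixes a free coordinate $e\notin E$ at $b_e$, and its costs are zero.

For $\tau\in\mathbb R^U$ and $e=(v,w)$, put $g(\tau)_e=(\tau_v-\tau_w)/2$. Then
$$\tfrac12\sum_v\tau_v\beta_v(z)=\langle g(\tau),z-x\rangle, \tag{4}$$
and the subgradients of the convex function $f$ at $b$ are the vectors $g(\tau)$ with $\tau\in T_b$. Define the polytopes
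$$Q_e=\{\tau\in T_b:\ \epsilon_e(g(\tau)_e+\lambda_e)\ge0\},\qquad Q=T_b\cap\bigcap_{e\in E}Q_e .$$
By the optimality condition for convex functions, a face $F\ni b$ has $b(F)=b$ if and only if some $\tau\in T_b$ lies in $Q_e$ for every free coordinate $e$ of $F$. So $\Lambda=0$ if $Q$ is empty. Otherwise $\Lambda$ is, up to signs and a shift of degrees, the augmented chain complex of the nerve of the sets $Q\cap Q_e$ with $e\notin E$.

If these convex sets cover $Q$, their nerve is contractible by the nerve theorem. Then (3) has no homology at any cost.

If they do not cover $Q$, choose $\tau\in Q$ outside all of them. Then $(g(\tau)_e+\lambda_e)\xi_e\le0$ for every arc $e$, whether or not $e\in E$. Hence
$$\langle g(\tau),\xi\rangle\le q\|\lambda\|_1<1 .$$
The complex $\Lambda$ has margin $0$, as its degrees are nonnegative. By Lemma 1 and (4), the complex (3) has margin $-\langle g(\tau),\xi\rangle>-1$. Its degrees and costs are integers, so it has margin $0$. ∎

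We now return to geometry. For an integer $K$, let
$$Y=\Big\{(z^1,\dots,z^q)\in([0,1]^B)^q:\ \sum_iz^i=qx\Big\},\qquad Y_K=\Big\{z\in Y:\ \sum_if^*(z^i)\le K\Big\}.$$
The set $Y_K$ is a union of faces of the polytope $Y$. The group $\mathbb Z_q$ acts on it by shifting the indices cyclically. The same group acts on $Z$, with the usual signs for permuting tensor factors.

**Lemma 3.** *There is no continuous equivariant map from $Y_K$ to a finite polyhedral complex $\Gamma$ with a free cellular $\mathbb Z_q$-action and dimension $d$, where $0\le d<K-|B|$.*

*Proof.* Define a chain map $\pi:\mathcal W\to C([0,1])$ as follows. It sends $0$ and $1$ to the endpoints, $01$ to the interval, $10$ to its negative, and longer words to zero. Then $\mathcal W=\langle0,1,01\rangle\oplus\ker\pi$. The complex $\ker\pi$ has no homology, and it consists of combinations of words with at least two letters.

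The faces of $([0,1]^B)^q$ correspond to the arrays with entries $0$, $1$ and $01$. Such a face meets $Y$ exactly when its array is crossing. The intersection is then transversal, because no $qx_e$ is an integer. Hence the crossing quotient of the cubical chain complex is $C(Y)$ with degrees raised by $|B|$. This identification is equivariant, since the action preserves $\sum_i z^i$.

Thus $\pi$ induces an equivariant surjection $Z\to C(Y)$ that lowers degrees by $|B|$. The definition of crossing treats all words with at least two letters alike. So the kernel is a direct sum of complexes that have $\ker\pi$ as a tensor factor, and the surjection is an isomorphism on homology.

Let $Z_K\subseteq Z$ be spanned by the arrays of cost at most $K$. By (1), it is mapped into $C(Y_K)$. By Lemma 2, $Z/Z_K$ has no homology in degrees at most $K$, so $H_j(Z_K)\cong H_j(Z)$ for $j<K$. We now lower the degrees of $Z_K$ by $|B|$. As $Y$ is convex, $Z_K$ then has the homology of a point in degrees at most $d$, with its augmentation induced from $C(Y_K)$.

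We finish with the chain-level form of Dold's argument [11]. Suppose the map exists. Then the action on $Y_K$ is free, and we may take the map to be cellular. Let $\mathcal P$ be a free resolution of $\mathbb F_q$ over $\mathbb F_q[\mathbb Z_q]$. There are equivariant, augmentation-preserving chain maps
$$\mathcal P_{\le d+1}\to Z_K\to C(Y_K)\to C(\Gamma)\to\mathcal P .$$
The first exists by the acyclicity just proved, and the last exists because $C(\Gamma)$ is free. The composite vanishes in degree $d+1$, and it is equivariantly chain homotopic to the inclusion. But after taking coinvariants, the inclusion induces a surjection onto $H_{d+1}(\mathbb Z_q;\mathbb F_q)\ne0$. This is a contradiction. ∎

The last step uses a distance function as an extra constraint, following [8,15]. We truncate this function to make up for the $|B|$ lost degrees.

*Proof of Theorem 5.* Let $X=\{z\in[0,1]^B:f^*(z)\le m\}$. This set is compact, and it is nonempty because $x$ can be rounded to an integral circulation. Put $K=q(m+1)-1$ and $r=|B|+1$.

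For $(z^1,\dots,z^q)\in Y_K$, let $\rho_i$ be the distance from $z^i$ to $X$. By the choice of $K$, some $\rho_i$ is zero. Let $\rho$ be the $r$-th largest of the $\rho_i$, and let $\bar\varphi$ be the average of the $\varphi(z^i)$. Consider the continuous equivariant map
$$\Psi(z^1,\dots,z^q)=\Big(\big(\varphi(z^i)-\bar\varphi\big)_{i},\ \big(\min\{\rho_i,\rho\}\big)_{i}\Big).$$
Its first component lies in a linear space of dimension $m(q-1)$. Its second component is a nonnegative vector that has a zero entry and attains its maximum at least $r$ times. Such vectors form a finite union of polyhedral cones of dimension $q-r$. The only fixed point in the product of these two sets is the origin.

If $\Psi$ had no zero, dividing by its $\ell_1$-norm would map $Y_K$ equivariantly to a free polyhedral complex of dimension
$$m(q-1)+q-r-1=K-m-r<K-|B| .$$
This contradicts Lemma 3, so $\Psi$ has a zero.

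At a zero, all the $\varphi(z^i)$ are equal, and at most $|B|$ of the $z^i$ lie outside $X$. The average of the remaining $z^i$ is within $|B|/q$ of $x$ in every coordinate. By Carathéodory's theorem, this average is a convex combination of $|B|+1$ points of $X$ with a common $\varphi$-value. Let $q\to\infty$, and pass to a subsequence along which these points and their coefficients converge. The limit is the required convex combination. ∎

## 3 The Proofs of Our Results on Kidney Exchange

We obtain a network $D=(U,B)$ from $G$ in the standard way. Each vertex $v$ becomes an arc $e_v=(v^-,v^+)$, and each arc $(u,v)$ becomes $(u^+,v^-)$. Put $\sigma_p(z)=\sum_{v\in V_p}z_{e_v}$. We use three facts.

1. The circulations in $[0,1]^B$ form an integral polytope whose vertices are the cycle packings. Its image under $\sigma$ is $P(N)$.
2. If $y\in\{0,1\}^B$ and $f(y)\le k$, then decomposing $y$ gives a $k$-chain packing that covers exactly the vertices $v$ with $y_{e_v}=1$. Paths containing no arc $e_v$ are discarded.
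3. As the sets $V_p$ are disjoint, we can round any $z$ so that each $\sigma_p(z)$ is rounded in a direction of our choice.

*Proof of Theorem 2.* Choose a circulation $x\in[0,1]^B$ with $\sigma(x)=u$. Apply Theorem 5 with $m=n-1$ and $\varphi=(\sigma_p-\sigma_n)_{p<n}$. Some $z$ in the convex combination satisfies $t:=\sigma_n(z)-u_n\ge0$, and then $\sigma_p(z)=u_p+t$ for all $p$. Facts 2 and 3 give the first statement. For the second, take $m=n$ and $\varphi=\sigma$.

Example 1 shows that the first bound is tight, even for a lottery over optimal solutions. For the second bound, let each country own one isolated 2-cycle and let $u=(1,\dots,1)$. Covering exactly one vertex of each 2-cycle takes $n$ chains. ∎

*Proof of Corollary 1.* Apply Theorem 2 to the initial allocation $u$ of each round. Suppose that country $p$ enters the round with deviation $c_p\in[-\frac12,\frac12]$. One of the two roundings $s_p$ of $u_p+t$ keeps $c_p+u_p+t-s_p$ in this interval. This choice needs no knowledge of later rounds. ∎

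*Proof of Theorem 3.* We first show that a vector $z$ with $f^*(z)\le n$ has at most $4n$ fractional coordinates. Choose $U'\subseteq U$ uniformly at random. Obtain $y$ by rounding up the arcs that leave $U'$ and rounding down all others. Then $\sum_{v\in U'}\beta_v(y)\le f(y)\le n$, and the expectation of the left side is a quarter of the number of fractional coordinates.

Let $x$ be the expected circulation of the lottery, and let $\varphi_p$ be the multilinear extension of $g_p$ in the coordinates $z_{e_v}$. Draw $z$ from the convex combination given by Theorem 5, and round its coordinates independently and without bias. By Fact 2, we obtain an $n$-chain packing that covers $v$ with probability $x_{e_v}$. Its $g_p$-value is within $4n$ of $\varphi_p(z)$, which does not depend on the draw.

If $g_p=s_p$ for all $p$, then $\varphi=\sigma$. In this case we round the coordinates of each country by systematic sampling, which is unbiased and rounds their sum up or down. ∎

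For stability we need Scarf's theorem [17] in the following form. Let a nonempty compact set $P(S)\subseteq\mathbb R^S$ be given for each nonempty $S\subseteq N$. Say that $S$ *supports* $u\in\mathbb R^N$ if some vector of $P(S)$ is at least $u$ on $S$. Call weights $\delta_S\ge0$ *balanced* if $\sum_{S\ni p}\delta_S=1$ for all $p$. Suppose that, for all balanced weights, every vector supported by each $S$ with $\delta_S>0$ is supported by $N$. Then there is a $u\in P(N)$ such that no $P(S)$ contains a vector exceeding $u$ in every coordinate of $S$.

**Theorem 1(a) (restated).** *Every compatibility graph with $n$ countries has a stable $(n-1)$-chain packing.*

*Proof.* Let $\delta$ be balanced, and let each $S$ with $\delta_S>0$ support $u$ by a circulation $x^S$ that uses only the pairs in $V_S$. The circulation $x=\sum_S\delta_Sx^S$ has $x_{e_v}\le1$ for all $v$, so it lies in $[0,1]^B$. It also satisfies $\sigma(x)\ge u$. By Fact 1, $N$ supports $u$.

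Scarf's theorem now gives a vector of $P(N)$ on which no coalition can improve. By Theorem 2, some $(n-1)$-chain packing gives every country at least as much. This packing is stable. ∎

The lower bound needs more than Example 1, since a stable packing need not match any particular lottery. In our construction, countries export many transplants in order to make a small joint gain. Three overlapping coalitions force almost all of this gain to be realized. Single countries force imports and exports to be almost equal. Together these conditions force $n-1$ long cycles to be used only in part.

**Theorem 1(b) (restated).** *For every $n\ge3$ there are $\varepsilon_n>0$ and arbitrarily large compatibility graphs with $n$ countries that have the following property. For every $(n-2)$-chain packing, some coalition has a cycle packing of its own that gives each member at least $\varepsilon_n|V|$ more transplants.*

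*Proof.* We take three cyclically ordered coalitions and three numbers:
$$S_1=(1,2),\quad S_2=(1,3,4,\dots,n),\quad S_3=(2,3,4,\dots,n),\qquad (a_1,a_2,a_3)=(2,3,6).$$
Each country belongs to exactly two of these coalitions. Let $W$ be a large integer, let $L\ge W^2$ be a multiple of $W$, and put $\gamma=L/W$. All constants in $O(\cdot)$ depend only on $n$.

Country $p$ owns $L$ cyclically ordered vertices called *hubs*, and $L$ vertices called *tokens*. A *link* is a directed path, possibly closed, whose inner vertices are new. The graph consists of the following links.

- From each hub of $p$, a *home link* returns to that hub. It has $6W$ inner vertices, all owned by $p$.
- From each hub of $p$, there is a *$j$-link* for each $S_j\ni p$. It has $6W+1$ inner vertices. Of these, $a_jW$ belong to the successor of $p$ in $S_j$, and the rest belong to $p$. For the smaller of the two indices $j$, the link ends at the next hub of $p$, and we call it a *ring link*. For the larger index, it returns to the same hub.
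- From each token, $n$ links return to that token. Each has one inner vertex, and each country owns one of these $n$ vertices.

Let $\alpha=(6W+3)L$. A single country can obtain $\alpha$ transplants from its home links and tokens. Coalition $S_j$ can use the $j$-links at all its hubs, which gives each member $(6W+2)L$ transplants. It can also cover all its tokens, choosing freely which members receive the $|S_j|L$ accompanying inner vertices. So $S_j$ can guarantee every integer vector whose entries are at least $\alpha$ and whose sum is at most $|S_j|(\alpha+L)$.

Let $\mathcal C$ be a packing with at most $n$ chains, and let $s=s(\mathcal C)$. Suppose that no coalition has a cycle packing giving each member at least $\gamma$ more transplants. We show that $\mathcal C$ has at least $n-1$ chains.

The single countries give $s_p+\gamma>\alpha$ for all $p$. The coalitions $S_j$ then give $\sum_{p\in S_j}(s_p+\gamma)>|S_j|(\alpha+L)$. Adding these three inequalities and halving, we get
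$$\sum_{p}s_p>n(\alpha+L)-n\gamma. \tag{5}$$

Call a link *used* if its first vertex and all its inner vertices appear consecutively, in this order, on a cycle or chain of $\mathcal C$. We say that the link *accounts for* these vertices. At most one used link leaves each hub or token. Every covered vertex is accounted for, except for $O(W)=O(\gamma)$ vertices at the ends of chains.

A used $j$-link accounts for $6W+2$ vertices, a used home link for $6W+1$, and a used token link for $2$. So if $H$ hubs have no used $j$-link, then
$$\sum_ps_p\le n(\alpha+L)-H+O(\gamma). \tag{6}$$
By (5) and (6), $H=O(\gamma)$. By (6) and the bounds $s_p>\alpha-\gamma$, we also have $s_p=6WL+O(L)$ for every $p$.

Let $r_p$ be the fraction of the hubs of $p$ whose ring link is used. The other $j$-link is then used at a fraction $1-r_p+O(1/W)$ of them. The used links at the hubs of $p$ account for $6WL+O(L)$ vertices in total, which equals $s_p$ up to $O(L)$. So the transplants that these links give to other countries equal, up to $O(L)$, those that $p$ receives from $j$-links at other countries' hubs. Dividing by $WL$, and writing $\approx$ for equality up to $O(1/W)$, we obtain
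$$
\begin{aligned}
2r_1+3(1-r_1)&\approx 2r_2+3r_n &&\text{for country }1,\\
2r_2+6(1-r_2)&\approx 2r_1+6(1-r_n) &&\text{for country }2,\\
3r_p+6(1-r_p)&\approx 3r_{p-1}+6(1-r_{p-1}) &&\text{for countries }p\ge4 .
\end{aligned}
$$
The first two relations say that $r_1+2r_2\approx3-3r_n$ and $r_1+2r_2\approx3r_n$. Hence $r_n\approx\frac12$ and $r_1+2r_2\approx\frac32$. As $0\le r_1\le1$, the number $r_2$ is within $O(1/W)$ of $[\frac14,\frac34]$. The third relation gives $r_3\approx\dots\approx r_n\approx\frac12$. So we can fix $W$, depending only on $n$, such that $0<r_p<1$ for $p=2,\dots,n$.

The hubs of $p$ and their links form a component of $G$. In this component, a cycle that contains one ring link contains all of them. If the component contained no chain of $\mathcal C$, we would therefore have $r_p\in\{0,1\}$. Hence $\mathcal C$ has at least $n-1$ chains.

Finally, $|V|=O(WL)$ and $W$ is fixed. So $\gamma\ge\varepsilon_n|V|$ for some $\varepsilon_n>0$, while $L$ may be arbitrarily large. ∎

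We end this section with weighted transplants. Give each arc $(u,v)$ a nonnegative weight, which counts towards the utility of the country of $v$. We assume that an added donor is as good for its recipient as that patient's best donor in the pool. This model also covers non-directed donors owned by countries. Such a donor is a vertex with arcs of weight zero entering from all other vertices.

**Proposition 1.** *In the weighted model, for every lottery over cycle packings, some $(n-1)$-chain packing gives each country at least its expected utility. Moreover, a stable $(n-1)$-chain packing exists.*

*Proof.* Let $u_1,\dots,u_d$ be the in-neighbours of $v$, with arc weights $w_1\ge\dots\ge w_d$, and put $w_{d+1}=0$. Replace $v$ by a path $v_1\cdots v_{d+1}$, its *gadget*, and write $v^+=v_{d+1}$. Give $(v_j,v_{j+1})$ the weight $w_j-w_{j+1}$, and add the arcs $(u_j^+,v_j)$. Let $\sigma_p$ be the weight used in the gadgets of $V_p$. Fact 1 still holds. Arguing as for Theorem 2 and rounding up, we obtain a 0/1 vector $y$ with $f(y)\le n-1$ for which $\sigma(y)$ is at least the vector of expected utilities.

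Decompose $y$ into cycles and at most $n-1$ paths. We serve every $v$ whose gadget contains an arc of $y$. Let $(v_j,v_{j+1})$ be the first such arc, so that the gadget contributes at most $w_j$. If the cycle or path containing this arc arrives from the last gadget arc of $u_j$, give $v$ the kidney of $u_j$. Then $u_j$ is served too, and it donates only once. Otherwise the arc lies on a path that starts at $v_j$ or $u_j^+$, and we give $v$ an added donor. Each path is charged at most once in this way.

In both cases $v$ receives weight at least $w_j$, which proves the first statement. The second follows as in the proof of Theorem 1(a). ∎

## 4 LP Formulation and Algorithms

We return to the unweighted network $D=(U,B)$. The halving procedure in part (b) adapts the method of Alon and Graur [4] for necklaces.

*Proof of Theorem 4.* Compute a vertex $x$ of the polytope
$$\{x\in[0,1]^B:\ \beta(x)=0,\ \sigma(x)=u\},$$
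and let $B_x$ be its set of fractional arcs. The real circulations supported on $B_x$ form a space of dimension at most $n$. Otherwise a nonzero one would lie in the kernel of $\sigma$, and $x$ would not be a vertex. So $B_x$ consists of a forest and at most $n$ further arcs.

(a) Apply the proof of Theorem 2 to this $x$. The resulting 0/1 vectors $y$ agree with $x$ outside $B_x$ and have $f(y)\le n$. Such a vector is determined by $\beta(y)$ and by its values on the arcs of $B_x$ outside the forest. We can list all of the at most $(|U|+1)^{2n}2^n$ candidates. This finds the second and third packings.

For a stable packing, we enumerate the vectors $s'\in\{0,\dots,|V|\}^n$ and test two conditions by linear programming:

- no $P(S)$ contains a vector exceeding $s'$ in every coordinate of $S$;
- some $u'\in P(N)$ satisfies $u'_p>s'_p-1$ for all $p$.

The vector given by Scarf's theorem, rounded up, passes both tests. For a vector $s'$ that passes, we compute an $(n-1)$-chain packing with $s(\mathcal C)\ge u'$. Then $s(\mathcal C)\ge s'$, so $\mathcal C$ is stable.

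(b) Ignore the directions in $B_x$. By conservation, no vertex has degree one. So $B_x$ splits into at most $3n$ paths, possibly closed, whose inner vertices have degree two. We call them *pieces*. Along a piece, conservation shows that $x$ equals some $\theta$ on all forward arcs and $1-\theta$ on all backward arcs.

Give each piece its own variable $\theta\in[0,1]$, and compute a basic solution $z$ of the $n$ equations $\sigma(z)=u$. At most $n$ variables are fractional. Freeze the others, halve each fractional piece that has more than one arc, and repeat. The previous solution remains feasible at each step. After $\lceil\log_2|B|\rceil$ halvings, every fractional piece is a single arc, and there are at most $n(3+\lceil\log_2|B|\rceil)$ pieces.

On each piece, any rounding $y$ of $z$ differs from $x$ by a flow along that piece of absolute value at most $1$. So $f(y)$ is at most the number of pieces. Facts 2 and 3 complete the proof. ∎

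## 5 Conclusions

For unbounded cycles and chains, we showed that the worst-case number of compatible added donors needed to stabilize one round among $n\ge3$ countries is exactly $n-1$. In this setting, a need for donors that is linear in the pool size can therefore arise only if the number of countries is linear in the pool size too. The same number of donors keeps a credit system balanced up to a common surplus, provided that the initial allocations are attainable by lotteries. A stable packing need not maximize the total number of transplants, and we make no claim for bounded cycle or chain lengths.

When $n$ is part of the input, our polynomial-time algorithm loses a logarithmic factor and does not address stability. We ask:

**Open Problem 1.** Given $u\in P(N)$, can an $O(n)$-chain packing with $s(\mathcal C)\ge u$ be found in polynomial time?

**Open Problem 2.** What is the complexity of finding a stable $(n-1)$-chain packing when $n$ is part of the input?
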